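# Uniform Hölder continuity of resolvents for generalized equilibrium problems and a characterization of Hilbert spaces of dimension at least three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $E$ be a uniformly smooth and strictly convex Banach space with the Kadec-Klee property. We ask whether the resolvent $(J+A)^{-1}J$ of an inverse-strongly monotone mapping $A$ with a zero must be locally uniformly Lipschitz continuous or uniformly Hölder continuous. For $\dim E\ge3$, this is shown to hold exactly when $E$ is a Hilbert space. In every other such space, any prescribed modulus of continuity is violated by the iterates of a single resolvent. In $L_p$ spaces ($1<p<\infty$, $p\ne2$) of dimension at least three, $A$ can be taken to be the gradient of a convex function. In contrast, if $E$ is finite dimensional and its squared norm is $C^3$ with positive definite Hessian off the origin, then the resolvent of every proper lower semicontinuous convex function with a minimizer has uniformly Hölder continuous iterates on bounded sets.

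**MSC:** 47H05, 47J25, 46C15

**Keywords:** Equilibrium problem, Resolvent, Uniformly Hölder continuous mapping, Proximal point algorithm, Hilbert space

## 1. Introduction

Hybrid methods for equilibrium problems and fixed-point problems in Banach spaces are built on resolvents, whose basic properties were established by Takahashi and Zembayashi [1]. In 2010, Chang et al. [2] treated quasi-$\phi$-asymptotically nonexpansive mappings whose iterates have a common Lipschitz constant. In 2011, Qu and Cheng [3] combined the two problems and relaxed this requirement. Each of their mappings may be either locally uniformly Lipschitz continuous or uniformly Hölder continuous.

In what follows, $E$ is a real uniformly smooth and strictly convex Banach space with the Kadec-Klee property, and $J:E\to E^*$ is its normalized duality mapping. Given a closed convex set $C\subset E$, a bifunction $f$ and an inverse-strongly monotone mapping $A$, the resolvent $K_r$ of the generalized equilibrium problem in [3] sends $x$ to the point $z\in C$ with

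$$f(z,y)+\langle y-z,Az\rangle+\frac1r\langle y-z,Jz-Jx\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

For $C=E$, $f=0$ and $r=1$, it is $K_A=(J+A)^{-1}J$. When the problem is solvable, its resolvent is itself quasi-$\phi$-nonexpansive. This suggests the following question.

(Q) *Do resolvents satisfy the continuity condition of* [3]*?*

The sequence $\{K_A^nx\}$ is the proximal point algorithm [4,5]. Thus (Q) asks whether this algorithm depends on its starting point in a Hölder manner, uniformly in the number of steps. In a Hilbert space it does, since $K_A$ is nonexpansive.

Some instability results are known for related non-Euclidean dynamics. In 2012, Ohta and Sturm [6] proved that the heat flow on a Minkowski space is contractive in the Wasserstein distance only for inner product norms. The closest result known to us is due to Vansover-Hager et al. [7] in 2026. For a given perturbation size, step size and number of steps, they construct a regularizer and a convex objective for which mirror descent, the explicit analogue of the proximal point algorithm, amplifies the perturbation exponentially. In (Q) the norm is given, the scheme is implicit, and a counterexample has to be one operator that works at arbitrarily small scales.

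We answer (Q) for $\dim E\ge3$. All resolvents $K_A$ satisfy the condition if and only if $E$ is a Hilbert space, and no weaker modulus of continuity changes this answer (Theorem 3.1). We then consider convex minimization. The answer remains negative in $L_p$ for $p\neq2$ and dimension at least three (Theorem 3.2). It becomes positive on balls for finite-dimensional $C^3$ norms with positive curvature (Theorem 3.3).

Several ideas in the proofs come from earlier work. The Hamiltonian nature of mirror dynamics for skew operators is known in game theory [8]. The identification of an ellipsoid from the moments of its sections follows Agranovsky [9]. Durand-Cartagena and Lemenant [10] used convex extension to realize one curve as a Euclidean gradient trajectory. The length estimate in Theorem 3.3 adapts the method developed for self-contracted curves in [11-13].

## 2. Preliminaries

We write $v\cdot w$ and $|v|$ for the Euclidean inner product and norm. The *Lyapunov functional* is $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. A mapping $A:E\to E^*$ is *$\delta$-inverse-strongly monotone* ($\delta>0$) if

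$$\langle x-y,Ax-Ay\rangle\ge\delta\|Ax-Ay\|^2,\quad\forall x,y\in E.$$

Such a mapping is $1/\delta$-Lipschitz continuous.

**Remark 2.1.** We use the following standard facts (see [14] for the duality mapping).

(i) $E$ is reflexive, $J$ is a homogeneous homeomorphism of $E$ onto $E^*$, and $J^{-1}$ is the gradient of the strictly convex function $\frac12\|\cdot\|^2$ on $E^*$.

(ii) We have $\phi(x,y)\ge(\|x\|-\|y\|)^2$, and $\phi(x,y)=0$ only if $x=y$. Moreover,

$$\phi(x,z)=\phi(x,y)+\phi(y,z)+2\langle x-y,Jy-Jz\rangle.\tag{2.1}$$

(iii) If $A_k$ is $\delta_k$-inverse-strongly monotone, $A_k0=0$ and $s=\sum_k\delta_k^{-1}<\infty$, then $\sum_kA_k$ is $s^{-1}$-inverse-strongly monotone. This follows from the Cauchy-Schwarz inequality.

**Definition 2.1** (see [3]). A mapping $S:C\to C$ is *locally uniformly Lipschitz continuous* if the iterates $S^n$, $n\ge1$, have a common Lipschitz constant on each bounded subset of $C$. It is *uniformly Hölder continuous with order* $\Theta>0$ if, for some $L$,

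$$\|S^nx-S^ny\|\le L\|x-y\|^\Theta,\quad\forall x,y\in C,\ \forall n\ge1.$$

We also need a much weaker notion.

**Definition 2.2.** A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$. A mapping $S:E\to E$ is *uniformly $\omega$-continuous near* $0$ if there are a neighborhood $U$ of $0$ and a constant $L$ such that

$$\|S^nx-S^ny\|\le L\,\omega(\|x-y\|)\quad\text{for all distinct }x,y\in U\text{ and all }n\ge1.$$

**Lemma 2.1** (see [3, Lemma 2.3]). *Let $A:E\to E^*$ be inverse-strongly monotone. For each $x\in E$ there is a unique point $K_Ax$ with $JK_Ax+AK_Ax=Jx$. The fixed points of $K_A$ are the zeros of $A$, and*

$$\phi(z,K_Ax)+\phi(K_Ax,x)\le\phi(z,x),\quad\forall z\in A^{-1}0.\tag{2.2}$$

The graph of $K_A$ is closed, since $J$ and $A$ are continuous. If $A0=0$, then (2.2) gives $\|K_Ax\|\le\|x\|$.

**Lemma 2.2.** *Suppose that $\dim E<\infty$ and that $A$ is inverse-strongly monotone with a zero. Then every orbit of $K_A$ converges to a zero of $A$, and $\{K_A^n\}$ is uniformly equicontinuous on bounded sets.*

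*Proof.* The mapping $K=K_A$ has a closed graph and is bounded on bounded sets, so it is continuous. By (2.2), the orbit $x_n=K^nx$ is bounded and $\phi(x_{n+1},x_n)\to0$. Hence a cluster point $z$ is a fixed point, and $\phi(z,x_n)\downarrow0$. The compact sets $\{y:\phi(z,y)\le\varepsilon\}$ shrink to $\{z\}$ as $\varepsilon\downarrow0$, so $x_n\to z$.

If $\phi(z,K^Nx)<\varepsilon$, then $\phi(z,K^ny)<\varepsilon$ for all $y$ near $x$ and all $n\ge N$, by continuity and (2.2). Thus $\{K^n\}$ is equicontinuous at $x$. Compactness completes the proof. □

Next we reduce the problem to three dimensions. Fix an injective linear mapping $\iota:\mathbb R^3\to E^*$, define $Q:E\to\mathbb R^3$ by $Qx\cdot v=\langle x,\iota v\rangle$, and put

$$h(v)=\tfrac12\|\iota v\|^2,\qquad\Gamma=J^{-1}\iota,\qquad D=\{v:h(v)\le1\}.$$

Then $h$ is even, strictly convex, $C^1$ and homogeneous of degree two. The mapping $\Gamma$ is continuous, injective and homogeneous, and $\nabla h=Q\Gamma$.

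Let $\mathcal M$ be the set of inverse-strongly monotone mappings $M$ of Euclidean $\mathbb R^3$ with $M0=0$. For $M\in\mathcal M$, the mapping $A=\iota MQ$ is inverse-strongly monotone on $E$. By Lemma 2.1,

$$K_A\Gamma v=\Gamma R_Mv,\quad\text{where $R_Mv$ is the unique solution $w$ of }\ w+M\nabla h(w)=v.\tag{2.3}$$

Since $A0=0$, we have $R_M(D)\subset D$.

Let $B:\mathbb R^3\to\mathbb R^3$ be continuous. A *regular trajectory* of $B$ is a solution $v:[0,\infty)\to D$ of

$$v'=-B\nabla h(v)\tag{2.4}$$

which, on each interval $[0,T]$, is the only solution with initial value $v(0)$.

**Lemma 2.3.** *Let $v$ be a regular trajectory of $B$, and let $T,\varepsilon>0$. There exists $\tau\in(0,T]$ such that*

$$\big|R_N^{\lfloor T/r\rfloor}v(0)-v(T)\big|<\varepsilon$$

*whenever $N\in\mathcal M$, $0<r\le\tau$ and $|N-rB|\le\tau r$ on $\nabla h(D)$.*

*Proof.* Otherwise there are counterexamples $(N_k,r_k)$ with $\tau=\tau_k\to0$. Consider the polygonal path with value $v_n=R_{N_k}^nv(0)$ at time $nr_k$. It lies in $D$. By (2.3), its slope on $[nr_k,(n+1)r_k]$ differs from $-B\nabla h(v_{n+1})$ by at most $\tau_k$.

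These paths have a common Lipschitz constant, so a subsequence converges uniformly on $[0,T]$. The limit solves the integral form of (2.4) and therefore equals $v$, a contradiction. □

**Definition 2.3.** We say that $h$ has *property* (S) if there is $\eta>0$ for which the following holds. For every $\varepsilon>0$ there exist $M\in\mathcal M$ vanishing near $0$, points $v,w\in D$ with $|v-w|<\varepsilon$, and $\tau>0$ such that

$$\sup_{n\ge1}|R_N^nv-R_N^nw|>\eta$$

whenever $N\in\mathcal M$, $0<r\le\tau$ and $|N-rM|\le\tau r$ on $\nabla h(D)$.

In property (S) the operator depends on $\varepsilon$. The next lemma places all these operators, at different scales, inside a single one.

**Lemma 2.4.** *Suppose that $h$ has property* (S)*, and let $\omega$ be a modulus. Then there is $N\in\mathcal M$ such that, for $A=\iota NQ$, the resolvent $K_A$ is not uniformly $\omega$-continuous near $0$. If the mappings $M$ in* (S) *are gradients of convex functions, then so is $A$.*

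*Proof.* The argument has two steps. Put

$$b=\max_D|\nabla h|,\qquad\eta'=\min\{\|\Gamma v-\Gamma w\|:v,w\in D,\ |v-w|\ge\eta\}>0.$$

**Step 1.** Construct $N$.

Suppose that the objects with indices $j<k$ have been chosen. Take $\rho_k\in(0,1/k]$ so small that

$$M_j(\rho_k\xi/\rho_j)=0\quad\text{for }|\xi|\le b,\ j<k.\tag{2.5}$$

Take $\varepsilon_k>0$ so small that

$$k\,\omega(\rho_k\|\Gamma v-\Gamma w\|)\le\rho_k\eta'\quad\text{for }v,w\in D,\ 0<|v-w|<\varepsilon_k.\tag{2.6}$$

Property (S) with $\varepsilon=\varepsilon_k$ provides $M_k,v_k,w_k,\tau_k$. Let $M_k$ be $\delta_k$-inverse-strongly monotone. Choose $r_k\in(0,\tau_k]$ with

$$r_k/\delta_k\le2^{-k},\qquad b\,r_k/\delta_k\le2^{-k}\tau_jr_j\quad(j<k).\tag{2.7}$$

Define

$$N\xi=\sum_{j=1}^\infty r_j\rho_jM_j(\xi/\rho_j).$$

The $j$th term is $(\delta_j/r_j)$-inverse-strongly monotone and has norm at most $(r_j/\delta_j)|\xi|$. Hence $N\in\mathcal M$ by Remark 2.1(iii). If $M_j=\nabla g_j$ with $g_j$ convex and $g_j(0)=0$, then $A$ is the gradient of the convex function $\sum_jr_j\rho_j^2g_j(Qx/\rho_j)$.

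**Step 2.** Show that $K_A$ is not uniformly $\omega$-continuous near $0$.

Put $N_k\xi=\rho_k^{-1}N(\rho_k\xi)$. Then $N_k\in\mathcal M$, and $R_N(\rho_kv)=\rho_kR_{N_k}v$ by the homogeneity of $\nabla h$. By (2.5) and (2.7),

$$|N_k\xi-r_kM_k\xi|\le\sum_{j>k}b\,r_j/\delta_j\le\tau_kr_k,\quad|\xi|\le b.$$

So $|R_{N_k}^nv_k-R_{N_k}^nw_k|>\eta$ for some $n\ge1$. The points $x_k=\rho_k\Gamma v_k$ and $y_k=\rho_k\Gamma w_k$ are distinct and tend to $0$. For this $n$, (2.3) and (2.6) give

$$\|K_A^nx_k-K_A^ny_k\|\ge\rho_k\eta'\ge k\,\omega(\|x_k-y_k\|).\qquad\square$$

**Lemma 2.5** (see [15, Theorem 2.4 and Proposition 2.1]). *Let $Z\subset\mathbb R^3$, $g:Z\to\mathbb R$ and $G:Z\to\mathbb R^3$. Suppose that, for some $c>0$,*

$$g(\xi)-g(\zeta)-G(\zeta)\cdot(\xi-\zeta)\ge c\,|G(\xi)-G(\zeta)|^2,\quad\forall\xi,\zeta\in Z.\tag{2.8}$$

*Then $g$ extends to a convex function on $\mathbb R^3$ whose gradient is Lipschitz continuous and equals $G$ on $Z$. Conversely, a convex function on $\mathbb R^3$ with Lipschitz continuous gradient $G$ satisfies* (2.8) *for some $c>0$, so $G$ is inverse-strongly monotone.*

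## 3. Continuity theorems for resolvents

**Theorem 3.1.** *Suppose that $E$ is uniformly smooth and strictly convex with the Kadec-Klee property, and that $\dim E\ge3$. The following are equivalent.*

(C₁) *The norm of $E$ is induced by an inner product.*

(C₂) *For every inverse-strongly monotone $A:E\to E^*$ with a zero, $K_A$ is locally uniformly Lipschitz continuous or uniformly Hölder continuous with some order.*

(C₃) *There is a modulus $\omega$ such that $K_A$ is uniformly $\omega$-continuous near $0$ for every inverse-strongly monotone $A:E\to E^*$ with $A0=0$ and with range in a three-dimensional subspace.*

*Proof.* Under (C₁), each $K_A$ is nonexpansive, so (C₂) holds. Condition (C₂) implies (C₃) with $\omega(t)=1/\log(e+1/t)$.

Now suppose that (C₁) fails. Then the parallelogram law fails for some pair of vectors in $E^*$. Choose $\iota$ whose range contains this pair, so that $D$ is not an ellipsoid. By Lemma 2.4, it suffices to prove property (S). We do this in four steps.

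**Step 1.** Show that skew mappings produce periodic trajectories, and compute their periods.

For a unit vector $a\in\mathbb R^3$, put

$$B\xi=a\times\xi,\qquad\Pi=\{v:a\cdot v=1\},\qquad\sigma=\sigma(a)=\max_{v\in D}a\cdot v.$$

The restriction of $h$ to $\Pi$ has a unique minimizer, and by homogeneity its minimum value is $\sigma^{-2}$. Use polar coordinates $(\varrho,\theta)$ on $\Pi$ centered at this minimizer. Strict convexity gives $\partial_\varrho h>0$ for $\varrho>0$. So for $c>\sigma^{-2}$ the level curve $h=c$ is described by a $C^1$ function $\varrho(\theta,c)$, with $\partial_c\varrho=1/\partial_\varrho h$. It encloses the area

$$\alpha(c)=\frac12\int_0^{2\pi}\varrho(\theta,c)^2\,d\theta.$$

Every solution of (2.4) preserves $a\cdot v$ and $h(v)$. On the level curve, with a suitable orientation, (2.4) becomes

$$\theta'=\frac{\partial_\varrho h}{\varrho}=\frac1{\varrho\,\partial_c\varrho}.$$

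This scalar autonomous equation has a continuous positive right-hand side, so its solutions are determined by their initial values. The corresponding solutions of (2.4) are periodic, with least period

$$T_a(c)=\int_0^{2\pi}\varrho\,\partial_c\varrho\,d\theta=\alpha'(c).\tag{3.1}$$

In particular, $T_a$ is continuous on $(\sigma^{-2},\infty)$.

**Step 2.** Show that $T_a$ is not constant for some $a$.

Suppose that every $T_a$ is constant. Since $\alpha(c)\to0$ as $c\downarrow\sigma^{-2}$, (3.1) gives $\alpha(c)=T_a\cdot(c-\sigma^{-2})$. For $0<|t|<\sigma$, the section $D\cap\{a\cdot v=t\}$ equals $t\{v\in\Pi:h(v)\le t^{-2}\}$. Its area is therefore $T_a\cdot(1-t^2/\sigma^2)$. Integration in $t$ yields

$$\operatorname{vol}D=\frac43T_a\sigma,\qquad\int_D(a\cdot v)^2\,dv=\frac4{15}T_a\sigma^3.$$

Consequently,

$$\sigma(a)^2=\frac5{\operatorname{vol}D}\int_D(a\cdot v)^2\,dv.$$

Thus the square of the support function of $D$ is a positive definite quadratic form. Hence $D$ is an ellipsoid, a contradiction.

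**Step 3.** Show that regular trajectories with arbitrarily close initial values separate by a fixed distance.

Fix $a$ from Step 2, and a level $c_*$ such that $T_a$ is not constant in any neighborhood of $c_*$. Let $v$ be a solution on this level, with period $T_*$. There are solutions $v_k$ with $v_k(0)\to v(0)$ whose periods satisfy $T_k\ne T_*$ and $T_k\to T_*$. Put

$$n_k=\left\lfloor\frac{T_*}{2|T_k-T_*|}\right\rfloor,\qquad t_k=n_kT_k.$$

Extend $v$ periodically to $\mathbb R$, so that $v(-T_*/2)=v(T_*/2)$. Then

$$v_k(t_k)=v_k(0)\to v(0),\qquad v(t_k)=v\big(n_k(T_k-T_*)\big)\to v(T_*/2)\ne v(0).$$

Equation (2.4) is invariant under dilations for this $B$. After multiplying all these solutions by one positive constant, we may assume that they lie in $D$. They are then regular trajectories, and there is $\eta>0$ with

$$|v_k(t_k)-v(t_k)|>3\eta\quad\text{for all large }k.\tag{3.2}$$

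**Step 4.** Show that $h$ has property (S).

For $0<s<1$, put $B_s=B+sI$. We have $\xi\cdot B_s\xi=s|\xi|^2$ and $|B_s\xi|\le2|\xi|$. Hence $B_s^{-1}+s\,\partial|\cdot|$ is maximal monotone and strongly monotone with constant $s/4$. Its inverse

$$M_s=\big(B_s^{-1}+s\,\partial|\cdot|\big)^{-1}$$

is therefore everywhere defined, single-valued and $(s/4)$-inverse-strongly monotone. It vanishes for $|\xi|\le s$. Moreover, $M_s\xi=B_s(\xi-su)$ for some $u$ with $|u|\le1$, so

$$|M_s\xi-B\xi|\le s|\xi|+2s.$$

Given $\varepsilon>0$, take $k$ satisfying (3.2), with $t_k>0$ and $|v_k(0)-v(0)|<\varepsilon$. Apply Lemma 2.3 to both trajectories with time $t_k$ and tolerance $\eta$, and let $\tau_0$ be the smaller of the two resulting constants. Choose $s$ with $|M_s-B|\le\tau_0/2$ on $\nabla h(D)$. Then Definition 2.3 holds with $M=M_s$, the points $v(0)$ and $v_k(0)$, and $\tau=\tau_0/2$. □

The preceding construction relies on rotation. In $L_p$, gradients suffice.

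**Theorem 3.2.** *Suppose that $E=L_p(\mu)$, where $1<p<\infty$ and $p\ne2$.*

(1) *If $\dim E\ge3$, then for every modulus $\omega$ there is a convex function $\psi:E\to\mathbb R$, minimized at $0$ and with inverse-strongly monotone gradient $A$, such that $K_A$ is not uniformly $\omega$-continuous near $0$.*

(2) *If $\dim E=\infty$, then there are a convex function $\psi:E\to\mathbb R$ with inverse-strongly monotone gradient $A$, and points $x_k,y_k$ in the closed unit ball with $\|x_k-y_k\|\to0$, such that the orbits of $x_k$ and $y_k$ converge strongly to minimizers of $\psi$ and*

$$\inf_k\Big\|\lim_{n\to\infty}K_A^nx_k-\lim_{n\to\infty}K_A^ny_k\Big\|>0.$$

*Proof.* Take disjointly supported unit vectors $e_1,e_2,e_3$, and put $\iota v=\sum_iv_iJe_i$. Then $\nabla h$ is the inverse of the duality mapping $j$ of $\ell_p^3$, and $\Gamma j(\xi)=\sum_i\xi_ie_i$. On the open positive orthant,

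$$j(\xi)=\|\xi\|_p^{2-p}\,\xi^{p-1},$$

where powers of vectors are taken coordinatewise. The proof has five steps.

**Step 1.** Construct two planar curves that issue from the origin.

For $s\in\mathbb R$, put $a(s)=(\cos s,\sin s)$ and

$$b_1(s)=2-\sin2s+\tfrac38\sin4s,\qquad b_2(s)=2+\sin2s+\tfrac38\sin4s.$$

Both functions are positive, and

$$(b_1\cos s,\ b_2\sin s)'\cdot a=-2\cos^22s+\sin^22s+\tfrac32\cos4s=-\tfrac12.\tag{3.3}$$

Since $p\ne2$, the equations $(p-1)W_i^{p-2}=b_i$ define a smooth periodic curve $W$ in $(0,\infty)^2$. For small $\varepsilon>0$, the curve $W+\varepsilon a$ also lies in $(0,\infty)^2$. Put $Y=(W+\varepsilon a)^{p-1}-W^{p-1}$. By (3.3), $Y'\cdot a=-\varepsilon/2+O(\varepsilon^2)$ uniformly in $s$. Fix $\varepsilon$, and then $\kappa>0$, so small that

$$\big(Y'+\kappa(p-1)Y\big)\cdot a<0\quad\text{on }\mathbb R.$$

Fix $m>\max\{1,1/(p-1)\}$, so that $mp>2$. For $t>0$ and $s=(m/\kappa)\log t$, define

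$$w_1(t)=t^mW(s),\qquad w_2(t)=t^m(W+\varepsilon a)(s),\qquad\beta_i=(w_i^{p-1})'\cdot(w_1-w_2).$$

Each $\beta_i$ is $t^{mp-1}$ times a smooth periodic function of $\log t$. For some $c>0$,

$$\beta_2-\beta_1=-\frac{\varepsilon m}{\kappa}\,t^{mp-1}\big(Y'+\kappa(p-1)Y\big)\cdot a\ge2c\,t^{mp-1}.\tag{3.4}$$

**Step 2.** Lift the curves to $\mathbb R^3$.

Put $\beta=(\beta_1+\beta_2)/2$ and

$$\gamma_1(t)=(1-t,\ w_1(t)),\qquad\gamma_2(t)=(1-t-\beta(t),\ w_2(t)),\qquad\nu_i=-(j\circ\gamma_i)'.$$

As $t\downarrow0$, we have $\gamma_i\to(1,0,0)$ and $\gamma_i'\to(-1,0,0)$. Hence $\|\gamma_i\|_p\to1$ and $(\|\gamma_i\|_p)'\to-1$. Differentiating the formula for $j$ gives

$$\nu_i=\big(1+o(1),\ -(w_i^{p-1})'+o(t^{m(p-1)-1})\big)\to(1,0,0).$$

It follows that

$$\nu_1\cdot(\gamma_2-\gamma_1)=\beta_1-\beta+o(t^{mp-1}),\qquad\nu_2\cdot(\gamma_1-\gamma_2)=\beta-\beta_2+o(t^{mp-1}).$$

By (3.4), both quantities are negative for small $t$. Thus there is $t_1>0$ such that, on $(0,t_1]$, both curves lie in the open positive orthant and in the unit ball of $\ell_p^3$, and

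$$\nu_i(t)\cdot\gamma_l'(s)<0,\qquad\nu_i(t)\cdot\gamma_i(t)>0,\qquad\nu_i(t)\cdot(\gamma_{3-i}(t)-\gamma_i(t))<0\tag{3.5}$$

for all $s,t\in(0,t_1]$ and $i,l\in\{1,2\}$.

**Step 3.** Show that, for each $t_0\in(0,t_1)$, there is a convex function whose gradient at $\gamma_i(t)$ is a positive multiple of $\nu_i(t)$ for $t\in[t_0,t_1]$ and $i=1,2$.

For $s,t\in[t_0,t_1]$, put

$$\hat\nu_i=\frac{\nu_i}{-\nu_i\cdot\gamma_i'},\qquad\theta_{il}(t,s)=\hat\nu_i(t)\cdot(\gamma_l(s)-\gamma_i(t)),\qquad u=s-t.$$

By (3.5), $\theta_{il}<0$ if $u>0$, and also if $u=0$ and $l\ne i$. In particular, the two arcs are simple and disjoint. Choose $b>0$ with $|\theta_{il}|\le b$ and $\theta_{ii}\le-u+bu^2$. By compactness, there is $u_0\in(0,1/(6b)]$ such that $\theta_{il}<0$ whenever $l\ne i$ and $u\ge-u_0$.

Let $Z$ consist of the origin and the two arcs. For a large $\Lambda\ge6b$, define

$$g_0(0)=0,\quad G(0)=0,\quad g_0(\gamma_i(t))=e^{-\Lambda t},\quad G(\gamma_i(t))=\Lambda e^{-\Lambda t}\hat\nu_i(t).$$

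For $\xi=\gamma_l(s)$ and $\zeta=\gamma_i(t)$, the left side of (2.8) is $e^{-\Lambda t}F$, where

$$F=e^{-\Lambda u}-1-\Lambda\theta_{il}(t,s).$$

There are three cases.

(a) If $l=i$ and $|u|\le u_0$, then the inequality $e^{-x}-1+x\ge\frac13\min\{x^2,|x|\}$ gives $F\ge2b\Lambda u^2-b\Lambda u^2=b\Lambda u^2$.

(b) If $u\le-u_0$, then $F\ge e^{\Lambda u_0}-1-\Lambda b\ge1$ for large $\Lambda$.

(c) The remaining parameters lie in a compact set on which $\theta_{il}<0$. There $F\ge-1-\Lambda\theta_{il}\ge1$ for large $\Lambda$.

If exactly one of $\xi,\zeta$ is the origin, the left side of (2.8) is $e^{-\Lambda s}$ or $e^{-\Lambda t}(\Lambda\hat\nu_i\cdot\gamma_i-1)$. By (3.5), both have positive minima for large $\Lambda$.

Fix such a $\Lambda$. Since $G$ is bounded and $G\circ\gamma_i$ is Lipschitz continuous, (2.8) holds. By Lemma 2.5, $g_0$ extends to a convex function whose gradient is Lipschitz continuous and equals $G$ on $Z$. Its minimum value is $g_0(0)=0$.

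**Step 4.** Prove (1).

Let $\chi(0)=0$ and $\chi'(x)=\min\{\max\{x,0\},1\}$, and put $g=\chi(g_0-e^{-\Lambda t_1})$. This function is convex and nonnegative. It vanishes near $0$ and at the points $z_i=\gamma_i(t_1)$.

The inequality $|\nabla g_0|^2\le2\operatorname{Lip}(\nabla g_0)\,g_0$ shows that $\nabla g_0$ is bounded on each sublevel set of $g_0$. Outside one such set, $\nabla g=\nabla g_0$. Hence $\nabla g$ is Lipschitz continuous, and $\nabla g\in\mathcal M$ by Lemma 2.5.

We have $\nabla g(\gamma_i(t))=\lambda_i(t)\nu_i(t)$, where $\lambda_i$ is Lipschitz continuous, positive on $[t_0,t_1)$ and zero at $t_1$. The solution of $q_i'=\lambda_i(q_i)$, $q_i(0)=t_0$, increases to $t_1$. The curve $v_i=j\circ\gamma_i\circ q_i$ lies in $D$ and solves (2.4) with $B=\nabla g$. It stays in the open positive orthant, where the right side of (2.4) is locally Lipschitz continuous. So it is a regular trajectory.

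As $t_0\downarrow0$, the distance between $v_1(0)$ and $v_2(0)$ tends to zero. The limits $j(z_1)\ne j(z_2)$ of the two trajectories do not depend on $t_0$. Applying Lemma 2.3 at a sufficiently large time, we obtain property (S) with $M=\nabla g$ and $\eta=|j(z_1)-j(z_2)|/2$. Lemma 2.4 now gives (1).

**Step 5.** Prove (2).

Put $\eta=\|z_1-z_2\|_p/3$. Choose $\varepsilon'>0$ such that, in $\ell_p^3$, the inequality $\phi(z_i,\xi)<\varepsilon'$ implies $\|\xi-z_i\|_p\le\eta$. Let $g_k$ be the function $g$ of Step 4 for $t_0=t_1/(k+1)$, and let $\nabla g_k$ be $\delta_k$-inverse-strongly monotone.

By Lemma 2.3, there is $r_k\in(0,2^{-k}\delta_k]$ such that, for $i=1,2$, the orbit of $\gamma_i(t_0)$ under the resolvent of $r_k\nabla g_k$ in $\ell_p^3$ enters the set $\{\phi(z_i,\cdot)<\varepsilon'\}$. It remains there by (2.2), and it converges to a zero of $\nabla g_k$ by Lemma 2.2. The two limits are at distance at least $\eta$.

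Divide an infinite sequence of disjointly supported unit vectors of $E$ into triples. Let $X_k\cong\ell_p^3$ be the span of the $k$th triple, with associated mappings $\iota_k$ and $Q_k$. Their norms do not depend on $k$. Put

$$\psi=\sum_kr_k\,g_k\circ Q_k,\qquad A=\nabla\psi=\sum_kr_k\,\iota_k\circ\nabla g_k\circ Q_k.$$

By Remark 2.1(iii), $A$ is inverse-strongly monotone. Since $Q_l$ vanishes on $X_k$ for $l\ne k$, the restriction of $K_A$ to $X_k$ is the resolvent of $r_k\nabla g_k$. Take for $x_k$ and $y_k$ the copies in $X_k$ of $\gamma_1(t_1/(k+1))$ and $\gamma_2(t_1/(k+1))$. □

By Lemma 2.2, conclusion (2) is impossible in finite dimensions. The next theorem shows that conclusion (1) does not extend to all non-Hilbert spaces. Both alternatives of Definition 2.1 appear in it.

**Theorem 3.3.** *Suppose that*

(D₁) *$E=(\mathbb R^d,\|\cdot\|)$, and on $E\setminus\{0\}$ the function $\frac12\|\cdot\|^2$ is $C^3$ with positive definite Hessian $H$;*

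(D₂) *$g:E\to(-\infty,\infty]$ is proper, convex and lower semicontinuous, and attains its minimum.*

*Let $Kx=\arg\min_z\{g(z)+\frac12\phi(z,x)\}$, that is, $K=(J+\partial g)^{-1}J$.*

(1) *If $0$ does not minimize $g$, then $K$ is locally uniformly Lipschitz continuous.*

(2) *If $0$ minimizes $g$, then $K$ maps each closed ball of $E$ centered at $0$ into itself and is uniformly Hölder continuous there, with an order that depends only on the norm.*

*Proof.* Constants $c_1,c_2,\dots$ depend only on the norm. Since $H$ is $C^1$ and homogeneous of degree zero, there are $m_1,m_2>0$ such that

$$m_1I\le H(x)\le m_2I,\qquad|H(x)-H(y)|\le c_1\frac{|x-y|}{|x|}\quad(x,y\ne0).\tag{3.6}$$

Hence $m_1|x-y|^2\le\phi(x,y)\le m_2|x-y|^2$ for all $x,y$. The monotonicity of $\partial g$ gives

$$\langle Kx-Ky,JKx-JKy\rangle\le\langle Kx-Ky,Jx-Jy\rangle,\tag{3.7}$$

so $K$ is $(m_2/m_1)$-Lipschitz continuous for $|\cdot|$.

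Let $x_n=K^nx_0$. Then $g(x_n)$ is nonincreasing, and

$$\langle z-x_{n+1},Jx_{n+1}-Jx_n\rangle\ge g(x_{n+1})-g(z),\quad\forall z\in E.\tag{3.8}$$

Together with (2.1), this yields

$$\phi(z,x_{n+1})+2\big(g(x_{n+1})-g(z)\big)\le\phi(z,x_n).\tag{3.9}$$

For $n\le k\le l$ we obtain

$$\phi(x_l,x_k)\le\phi(x_l,x_n),\qquad\langle x_l-x_n,Jx_k-Jx_n\rangle\ge0.\tag{3.10}$$

The first inequality follows from (3.9) with $z=x_l$, and the second follows from the first and (2.1). We continue in four steps.

**Step 1.** Show that, for every $\rho>0$,

$$\sum_{n:\ \rho\le|x_n|\le2\rho}\theta_n\le c_2,\qquad\text{where }\ \theta_n=\min\Big\{1,\frac{|x_{n+1}-x_n|}{|x_n|}\Big\}.\tag{3.11}$$

Put $\lambda=1/(2d+2)$. For $z\ne0$, write $(x,y)_z=x\cdot H(z)y$, with norm $|\cdot|_z$. By (3.6), there is $\varepsilon\in(0,1)$, independent of $z$, such that

$$|\langle w,Jx-Jy\rangle-(w,x-y)_z|\le\lambda|w|_z|x-y|_z\tag{3.12}$$

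for all $w$, whenever $|x-z|,|y-z|\le\varepsilon|z|$.

Cover the annulus $\rho\le|x|\le2\rho$ by at most $c_3$ Euclidean balls with centers in the annulus and radius $\varepsilon\rho/(1+2\sqrt{m_2/m_1})$. Suppose that $x_i$ and $x_j$, $i<j$, lie in one of these balls, with center $z$. By (3.10), $|x_k-z|\le\varepsilon\rho$ for $i\le k\le j$.

Fix $n\in[i,j)$ with $x_{n+1}\ne x_n$. Let $U$ be the set obtained by normalizing, in $|\cdot|_z$, the vector $x_{n+1}-x_n$ and the nonzero vectors $x_k-x_{n+1}$ with $n+1<k\le j$. By (3.8), (3.10) and (3.12), any two elements of $U$ have inner product at least $-\lambda$.

Let $w$ be the point of least norm in the convex hull of $U$. It is a convex combination of at most $d+1$ elements of $U$, so

$$|w|_z^2\ge\frac1{d+1}-\lambda=\lambda.$$

Moreover, $(w,u)_z\ge|w|_z^2$ for $u\in U$. Let $V$ be a $(\sqrt\lambda/2)$-net of the unit sphere of $|\cdot|_z$, fixed independently of $n$, with cardinality depending only on $d$. Some $v\in V$ then satisfies $(v,u)_z\ge\sqrt\lambda/2$ for all $u\in U$.

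Consider

$$\Phi_n=\sum_{v\in V}\ \min_{n\le k\le j}(v,x_k)_z.$$

No summand decreases when $n$ is replaced by $n+1$. The summand belonging to the vector $v$ just found increases by at least $\frac12\sqrt\lambda\,|x_{n+1}-x_n|_z$. Since $\Phi_j-\Phi_i\le c_4\rho$, we get

$$\sum_{n=i}^{j-1}|x_{n+1}-x_n|\le c_5\rho.$$

Each ball therefore contributes at most $c_5+1$ to the sum in (3.11).

**Step 2.** Show that there are $c_6,\kappa\ge1$, depending only on the norm, with the following property. Let $y_n=K^ny_0$ and $\Delta_n=y_n-x_n$, and let $0<\rho\le R$ and $N\le\infty$. If $\rho\le|x_n|\le R$ for $n<N$ and $c_6(R/\rho)^\kappa|\Delta_0|\le\rho/2$, then

$$|\Delta_n|\le c_6(R/\rho)^\kappa|\Delta_0|\quad\text{for all finite }n\le N.\tag{3.13}$$

We may disregard the indices from which the two orbits coincide. Put

$$H_n=\int_0^1H(x_n+s\Delta_n)\,ds,\qquad P_n=\Delta_n\cdot H_n\Delta_n,$$

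so that $Jy_n-Jx_n=H_n\Delta_n$. By (3.7), $P_{n+1}\le\Delta_{n+1}\cdot H_n\Delta_n$. The Cauchy-Schwarz inequality for $H_n$ then gives

$$P_{n+1}\le\big(1+|H_{n+1}-H_n|/m_1\big)P_n.$$

If $|\Delta_n|\le|x_n|/2$, then $|x_n+s\Delta_n|\ge|x_n|/2\ge|y_n|/3$ for $s\in[0,1]$. In that case (3.6) yields

$$P_{n+1}\le e^{c_7(\theta_n+\tilde\theta_n)}P_n,$$

where $\tilde\theta_n$ is defined as in (3.11) for the orbit $\{y_n\}$.

Suppose that $n\le N$ and $|\Delta_k|\le\rho/2$ for all $k<n$. For these $k$, both orbits lie in $\{\rho/2\le|x|\le2R\}$. This set is covered by at most $3+\log_2(R/\rho)$ annuli of the kind in Step 1. Therefore

$$P_n\le\exp\big(2c_2c_7(3+\log_2(R/\rho))\big)P_0.$$

This is (3.13) for suitable $c_6$ and $\kappa$. It implies $|\Delta_n|\le\rho/2$, so the claim follows by induction.

**Step 3.** Prove (1).

Let $z$ minimize $g$. By (3.9), all orbits starting in a given bounded set remain in some ball $\{|x|\le R\}$, and

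$$g(x_n)-g(z)\le\frac{\phi(z,x_0)}{2n}.$$

Since $g(0)>g(z)$ and $g$ is lower semicontinuous, there are $\rho>0$ and $n_0$ such that all these orbits satisfy $|x_n|\ge\rho$ for $n\ge n_0$.

Use the Lipschitz continuity of $K$ up to time $n_0$, and Step 2 afterwards. We obtain $L,\varepsilon_0>0$ such that $|\Delta_n|\le L|\Delta_0|$ for all $n$ whenever $|\Delta_0|\le\varepsilon_0$. If $|\Delta_0|>\varepsilon_0$, then $|\Delta_n|\le(2R/\varepsilon_0)|\Delta_0|$.

**Step 4.** Prove (2).

By (3.9) with $z=0$, we have $\|Kx\|\le\|x\|$. Let the given ball be contained in $\{|x|\le R\}$. For distinct points $x_0,y_0$ in it, put

$$\rho=\big(2c_6R^\kappa|\Delta_0|\big)^{1/(\kappa+1)}.$$

If $\rho>R$, then $|\Delta_n|\le2\rho$ for all $n$. Otherwise, let $N\le\infty$ be the first index with $|x_N|<\rho$. Step 2 gives $|\Delta_n|\le\rho/2$ for $n\le N$. For $n>N$,

$$\|\Delta_n\|\le\|x_N\|+\|y_N\|\le c_8\rho.$$

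Hence (2) holds with $\Theta=1/(\kappa+1)$. □

If $A0=0$, then $K_A$ maps the closed unit ball into itself, and its restriction solves (1.1) on that ball with $f=0$ and $r=1$. Applying Theorem 3.1 with $\omega(t)=1/\log(e+1/t)$, we obtain the following answer to (Q) on a bounded domain.

**Corollary 3.1.** *Suppose that $E$ is as in Theorem 3.1 and is not a Hilbert space, and let $C$ be its closed unit ball. There is a generalized equilibrium problem on $C$, with $f=0$, whose resolvent $K_1:C\to C$ is closed and quasi-$\phi$-nonexpansive with a nonempty bounded fixed-point set, but is neither locally uniformly Lipschitz continuous nor uniformly Hölder continuous with any order.* □

Inequality (3.7) holds for every $K_A$. So for the norms in (D₁), each single step is Lipschitz continuous, and the loss of regularity comes from iteration alone. Combining Lemma 2.2 with Theorems 3.1 and 3.3 gives the following.

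**Corollary 3.2.** *Suppose that* (D₁) *holds, that $d\ge3$, and that the norm is not induced by an inner product. Let $A$ range over the inverse-strongly monotone mappings with $A0=0$. Then*

(1) *each $K_A$ is Lipschitz continuous, and its iterates are uniformly equicontinuous on the unit ball;*

(2) *if $A$ is a gradient, then $K_A$ is uniformly Hölder continuous on the unit ball, with an order independent of $A$;*

(3) *for every modulus $\omega$, some $K_A$ is not uniformly $\omega$-continuous near $0$.* □

**Remark 3.1.** We have not determined whether Theorem 3.1 holds in dimension two, nor the best order in Theorem 3.3(2).
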